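\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand\V[1]{\mathbf{#1}}
\newcommand\B[1]{\boldsymbol{#1}}
\newcommand\up[1]{\mathrm{#1}}
\newcommand\set[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\zo}{{0\text{-}1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ut}{\mathcal{U}^{\boldsymbol{\tau}}}
\newcommand{\Uab}{\mathcal{U}^{\mathbf{a},\mathbf{b}}}

\begin{document}
\title{Loss-Independent Maximum Entropy\\ for Supervised Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized maximum entropy principle assigns a different entropy to each loss, so the distribution it selects usually changes with the decision problem. This paper determines all the one-hot feature mappings for which it does not. We show that three properties, each required for all values of the expectations, are equivalent: one distribution maximizes every entropy; Shannon entropy and 0-1-entropy have a common maximizer; and some minimax risk classifier (MRC) has equal upper and lower bounds for its error probability. With three or more labels, these properties hold exactly when the convex hull of the features is a simplex. With two labels, they hold exactly when it is built from points and Hanner polytopes by joins and products. The proof classifies the polytopes in which every two disjoint faces lie in parallel supporting hyperplanes, which removes the assumption of central symmetry from a theorem of Hanner, Hansen, and Lima. In addition, we compute all the maximum entropies in closed form for these mappings, and give the corresponding classification for fixed marginals.
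\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he maximum entropy} principle was proposed as a method of inference: from the values of some expectations it produces one distribution, to be used for any later purpose \cite{Jay57,ShoJoh80}. Its justification by minimax decisions is narrower. Gr\"unwald and Dawid \cite{GruDaw04} showed that every loss has its own entropy, and that the maximizer of this entropy is least favorable for that loss. The two views agree when all the entropies select the same distribution. The expectations then determine a single model that is least favorable for every decision problem.

In supervised classification, entropies have been maximized over joint distributions of instances and labels for log-loss \cite{GloTis04}, for 0-1-loss \cite{Eba14,Raz15,MazRomGru23}, and for general losses \cite{FarTse16,MSP22}. Mazuelas, Shen, and P\'erez \cite{MSP22} developed a framework in which each choice of entropy and feature mapping yields a minimax risk classifier (MRC), together with upper and lower bounds for its risk. Two questions are basic for that framework. When does the choice of entropy affect the selected distribution? When do the two bounds meet as the training size grows?

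Loss independence is understood for some other types of uncertainty. Huber and Strassen \cite{HubStr73} established it for testing between hypotheses given by 2-alternating capacities, and related results hold for probability updating \cite{Omm16}. For expectation constraints, the closest result concerns two labels and constraints that give the joint distribution of the label with each separate coordinate. A least informative distribution exists in that case, but it need not exist with more labels \cite{BerRau14,Oli21}. To the best of our knowledge, no characterization was available for general features.

This paper shows that, for one-hot feature mappings, both questions have the same answer, and that the answer depends only on the convex hull of the features. With two labels it involves the Hanner polytopes, which arose in the study of intersections of balls in normed spaces \cite{Han56,HanLim81}. Specifically, the contributions are the following.
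\begin{itemize}
\item We list all the one-hot feature mappings for which one distribution always maximizes every entropy. Agreement between log-entropy and 0-1-entropy already forces agreement among all entropies.
\item We show that these are also the mappings for which the performance bounds of 0-1-MRCs can be made to converge to each other for every underlying distribution.
\item We classify the polytopes whose disjoint faces lie in parallel supporting hyperplanes. The centrally symmetric case is due to Hanner \cite{Han56} and to Hansen and Lima \cite{HanLim81}.
\item We give closed forms for the maximum entropies, a combinatorial criterion for features given by marginals, and the classification for a fixed marginal of the instances.
\end{itemize}

\emph{Notation:} sets are written in calligraphic letters and vectors in bold; $v^{(i)}$ is the $i$-th component of $\V{v}$; $\Delta(\set{Z})$ is the set of distributions on $\set{Z}$; $\V{e}_i$ is a standard basis vector; $\otimes$ is the Kronecker product; $(\cdot)_+$ is the positive part; $\preceq$ is the component-wise order; and $\mathbb{I}\{\cdot\}$ is an indicator.

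\section{Theoretical framework}
This section recalls the setting of \cite{MSP22} and then introduces the polytopes that appear in the results.

\subsection{Generalized entropies and minimax risk classifiers}
Instances belong to a finite set $\set{X}$ and labels to $\set{Y}=\{1,\ldots,k\}$, with $k\geq2$. A rule $\up{h}$ assigns a distribution $\up{h}(\cdot|x)\in\Delta(\set{Y})$ to each instance. A loss $\ell$ is given by a score $L:\Delta(\set{Y})\times\set{Y}\to(-\infty,\infty]$ that is convex and lower semi-continuous in its first argument. The expected loss under $\up{p}\in\Delta(\set{X}\times\set{Y})$ is $\ell(\up{h},\up{p})=\sum_{x,y}\up{p}(x,y)L(\up{h}(\cdot|x),y)$, with $0\cdot\infty=0$. Its minimum over rules is the $\ell$-entropy
\begin{equation*}
H_\ell(\up{p})=\sum_{x}H_L(\up{p}(x,\cdot)),\quad H_L(\V{u})=\min_{\up{q}}\sum_y u^{(y)}L(\up{q},y).
\end{equation*}
The score $-\log\up{q}(y)$ gives Shannon's conditional entropy $H_{\log}$. The score $1-\up{q}(y)$ gives $H_\zo(\up{p})=1-\sum_x\max_y\up{p}(x,y)$.

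A finite family $(\V{u}_i)$ in $\R_+^k$ is a \emph{degradation} of a family $(\V{w}_j)$ if $\V{u}_i=\sum_jM_{ij}\V{w}_j$, where $M_{ij}\geq0$ and $\sum_iM_{ij}=1$. Since $H_L$ is positively homogeneous and superadditive, every degradation satisfies
\begin{equation}\label{dpi}
\sum_iH_L(\V{u}_i)\geq\sum_jH_L(\V{w}_j).
\end{equation}
We apply this notion to a distribution through the family of its rows $\up{p}(x,\cdot)$.

Throughout the paper, the feature mapping has the one-hot form
\begin{equation}\label{onehot}
\Phi(x,y)=\V{e}_y\otimes\Psi(x)
\end{equation}
where $\Psi:\set{X}\to\R^t$ is any function whose first component is the constant $1$. The uncertainty sets are
\begin{equation*}
\Uab=\{\up{p}\in\Delta(\set{X}\times\set{Y}):\V{a}\preceq\mathbb{E}_{\up{p}}\{\Phi\}\preceq\V{b}\}.
\end{equation*}
We write $\Ut$ when $\V{a}=\V{b}=\B{\tau}$, and call $\B{\tau}$ \emph{feasible} if $\Ut\neq\emptyset$. The vector $\B{\tau}$ consists of the blocks $\B{\tau}_y=\sum_x\up{p}(x,y)\Psi(x)$.

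An $\ell$-MRC for an uncertainty set $\set{U}$ minimizes $\max_{\up{p}\in\set{U}}\ell(\up{h},\up{p})$. The minimum equals the maximum entropy $H_\ell(\set{U})=\max_{\up{p}\in\set{U}}H_\ell(\up{p})$ \cite[Th.~1]{MSP22}. If $\set{U}$ contains the true distribution $\up{p}^*$, the risk of an MRC $\up{h}$ lies between $\min_{\up{p}\in\set{U}}\ell(\up{h},\up{p})$ and $H_\ell(\set{U})$ \cite[Th.~3]{MSP22}. We call the difference between these bounds the \emph{gap} of $\up{h}$.

\subsection{Feature polytopes}
The \emph{feature polytope} is $\K=\operatorname{conv}\Psi(\set{X})$. It lies in the hyperplane $v^{(1)}=1$, so an affine function on $\K$ extends uniquely to a linear function on its span. We use the same symbol for both.

A rule is \emph{affine} if $\up{h}(y|x)=f_y(\Psi(x))$ for affine functions $f_1,\ldots,f_k$. Its error probability is $1-\sum_yf_y(\B{\tau}_y)$ under every distribution in $\Ut$.

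The \emph{join} of polytopes $\K'$ and $\K''$ is the convex hull of $\{1\}\times\K'\times\{\V{0}\}$ and $\{0\}\times\{\V{0}\}\times\K''$. Their \emph{product} is $\K'\times\K''$. In terms of features, a join splits the instances into two groups with separate features. A product describes two parts of an instance separately and leaves their dependence unconstrained.

The L1-sum and the L$\infty$-sum of two normed spaces carry the norms $\|\V{v}'\|+\|\V{v}''\|$ and $\max\{\|\V{v}'\|,\|\V{v}''\|\}$, respectively. A \emph{Hanner polytope} is the unit ball of a space obtained from copies of $\R$ by finitely many such sums.

\begin{definition}
The \emph{Hanner trees} form the smallest class of polytopes that contains points and Hanner polytopes and is closed under joins, products, and affine isomorphisms.
\end{definition}

\begin{definition}
A polytope $\K$ is \emph{face-antipodal} if, for any disjoint nonempty faces $\set{F}$ and $\set{G}$, some affine function $h:\K\to[0,1]$ equals $0$ on $\set{F}$ and $1$ on $\set{G}$.
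\end{definition}

\subsection{Examples}
Table~\ref{tab} lists several feature mappings. Simplices are joins of points. The threshold features of \cite{MSP22} give a product of simplices when every combination of coordinate values belongs to $\set{X}$. If exactly one of $D$ experts casts a vote $\pm1$ and the others output $0$, the vector of outputs gives a cross-polytope. For $D\geq3$, this Hanner polytope is neither a nontrivial join nor a nontrivial product. The last two rows follow from Corollary~\ref{cor-marg} below.

\begin{table*}
\caption{Existence, for all feasible expectations, of a distribution that maximizes every entropy}\label{tab}
\centering\small
\begin{tabular}{llcc}\toprule
Features & Feature polytope & $k=2$ & $k\geq3$\\\midrule
Indicators of the cells of a partition & Simplex & Yes & Yes\\
Thresholds on each of $D\geq2$ coordinates & Product of simplices & Yes & No\\
Votes of $D\geq2$ experts, exactly one of which is active & Cross-polytope & Yes & No\\
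Pairs of coordinates along a star with at least two edges & Join of products of simplices & Yes & No\\
Pairs along a path with at least three edges, or along a cycle & Not a Hanner tree & No & No\\\bottomrule
\end{tabular}
\end{table*}

\section{Loss-independent maximum entropy with exact performance guarantees}
This section states the main characterization and derives its consequence for the bounds obtained from training samples.

\subsection{Characterization for general features}
\begin{theorem}\label{th-main}
For a feature mapping \eqref{onehot}, the following conditions are equivalent.
\begin{itemize}
\item[(i)] For every feasible $\B{\tau}$, one distribution in $\Ut$ maximizes $H_\ell$ over $\Ut$ for all losses $\ell$.
\item[(ii)] For every feasible $\B{\tau}$, the entropies $H_{\log}$ and $H_\zo$ have a common maximizer over $\Ut$.
\item[(iii)] For every feasible $\B{\tau}$, some 0-1-MRC for $\Ut$ has zero gap.
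\item[(iv)] For every feasible $\B{\tau}$, some 0-1-MRC for $\Ut$ is affine.
\item[(v)] Either $k=2$ and $\K$ is a Hanner tree, or $k\geq3$ and $\K$ is a simplex.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app-main}.
\end{IEEEproof}

The main step is the following geometric result.

\begin{theorem}\label{th-geom}
A polytope is face-antipodal if and only if it is a Hanner tree.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app-geom}.
\end{IEEEproof}

\begin{remark}
If the means of two classes lie on disjoint faces, the classes have disjoint supports under every distribution in $\Ut$. An affine MRC must then make no errors, which places the faces in parallel supporting hyperplanes. This is how Theorem~\ref{th-geom} enters. Its proof associates a 0-1-valued function with each facet and considers the graph that links functions with disjoint supports. That graph has no induced path on four nodes. As a result, the polytope is a join, a product, or centrally symmetric.
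\end{remark}

\subsection{Performance guarantees}
Expectations obtained from training samples are only known to lie in intervals. The next result shows that Theorem~\ref{th-main} decides whether the gap vanishes with the length of those intervals.

\begin{corollary}\label{cor-gap}
If condition (v) holds, there is a constant $C$, depending only on $\Phi$, such that every nonempty $\Uab$ has a 0-1-MRC with gap at most $C\|\V{b}-\V{a}\|_\infty$.

If condition (v) fails, there are a distribution $\up{p}^*$ and a constant $c>0$ such that, whenever $\up{p}^*\in\Uab$ and $\|\V{b}-\V{a}\|_\infty\leq c$, every 0-1-MRC for $\Uab$ has gap at least $c$.
\end{corollary}
\begin{IEEEproof}
The affine rules form a compact convex set $\set{A}$. Hence there is $C$ such that each of them can be written as $\up{h}(y|x)=\Phi(x,y)\T\B{\mu}$ with $\|\B{\mu}\|_1\leq C$. By (iv), $\min_{\up{h}\in\set{A}}\ell_\zo(\up{h},\up{p})=H_\zo(\Ut)$ for $\up{p}\in\Ut$. Since $\Uab$ is a union of sets $\Ut$, the minimax theorem gives
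\begin{equation*}
\min_{\up{h}\in\set{A}}\max_{\up{p}\in\Uab}\ell_\zo(\up{h},\up{p})=H_\zo(\Uab).
\end{equation*}
Thus some MRC is affine, and its gap is at most $\|\B{\mu}\|_1\|\V{b}-\V{a}\|_\infty$.

For the second part, take $\B{\tau}$ that violates (iii) and any $\up{p}^*\in\Ut$. If no constant $c$ works, there are intervals containing $\B{\tau}$ with lengths tending to zero, and corresponding MRCs $\up{h}_j$ with gaps tending to zero. Let $\up{p}_j$ be the corresponding maximizers of $H_\zo$. Along a subsequence, $\up{h}_j\to\up{h}$ and $\up{p}_j\to\up{p}\in\Ut$. Every $\up{p}'\in\Ut$ then satisfies $\ell_\zo(\up{h},\up{p}')=H_\zo(\up{p})\leq H_\zo(\Ut)$. So $\up{h}$ is an MRC for $\Ut$ with zero gap, a contradiction.
\end{IEEEproof}

For the confidence intervals of \cite{MSP22} based on $n$ samples, the gap is therefore $O(1/\sqrt{n})$ in the first case. In the second case it can stay bounded away from zero as $n$ grows.

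\section{MRCs for Hanner trees}
This section computes the maximum entropies for two labels, and then specializes the characterization to features given by marginals.

\subsection{Closed form for general entropies}
Let $k=2$. For $\B{\tau}_1,\B{\tau}_2$ in the cone generated by $\K$ and $\B{\theta}=(\theta_1,\theta_2)\in\R^2$, define
\begin{equation}\label{SK}
S_\K(\B{\theta})=\max_{f:\K\to[-1,1]\text{ affine}}f(\theta_1\B{\tau}_1+\theta_2\B{\tau}_2).
\end{equation}
Let $\B{\pi}=(\tau_1^{(1)},\tau_2^{(1)})$ be the vector of label masses. The cone over a join is the direct sum of the cones over its parts, so each $\B{\tau}_y$ splits uniquely between them. For a product, each $\B{\tau}_y$ projects to the cone over each factor and keeps its mass. The functions $S_{\K'}$ and $S_{\K''}$ below refer to these induced vectors.

\begin{theorem}\label{th-closed}
Let $k=2$ and let $\K$ be a Hanner tree. Then
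\begin{equation}\label{rec}
S_\K=\begin{cases}
S_{\K'}+S_{\K''}&\text{for a join}\\
\max\{S_{\K'},S_{\K''}\}&\text{for a product}
\end{cases}
\end{equation}
of Hanner trees $\K'$ and $\K''$. For a point, $S_\K(\B{\theta})=|\B{\pi}\T\B{\theta}|$. If $\K=\{1\}\times\set{B}$ for a Hanner polytope $\set{B}$ with norm $\|\cdot\|$, and $\B{\tau}_y=(\pi^{(y)},\V{m}_y)$, then
\begin{equation}\label{leaf}
S_\K(\B{\theta})=\max\{|\B{\pi}\T\B{\theta}|,\|\theta_1\V{m}_1+\theta_2\V{m}_2\|\}.
\end{equation}
For every feasible $\B{\tau}$, some $\up{p}^\circ\in\Ut$ is a degradation of every distribution in $\Ut$. In addition, $S_\K(\B{\theta})=\sum_i|\V{u}_i\T\B{\theta}|$ for a finite family $(\V{u}_i)$ in $\R_+^2$, and any such family satisfies
\begin{equation}\label{closed}
H_\ell(\Ut)=H_\ell(\up{p}^\circ)=\sum_iH_L(\V{u}_i)\quad\text{for all losses }\ell.
\end{equation}
\end{theorem}
\begin{IEEEproof}
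See Appendix~\ref{app-closed}.
\end{IEEEproof}

\begin{remark}
Equation \eqref{closed} gives $H_\zo(\Ut)=(1-S_\K(1,-1))/2$. If $f$ attains \eqref{SK} at $(1,-1)$, then $\up{h}(1|x)=(1+f(\Psi(x)))/2$ is a 0-1-MRC. The recursion finds this rule without enumerating the instances. It keeps both parts of each join and only the better factor of each product.
\end{remark}

\subsection{Features given by marginals}
Let $\set{X}=\set{X}_1\times\cdots\times\set{X}_D$ with $|\set{X}_i|\geq2$. Let $\set{S}$ be a nonempty family of nonempty sets of coordinates, none contained in another. Let $\Psi$ consist of the constant and all indicators $\mathbb{I}\{x_S=z\}$ with $S\in\set{S}$. The expectations then give the joint distribution of the label and $x_S$ for each $S\in\set{S}$. Write $\set{S}_i=\{S\in\set{S}:i\in S\}$.

\begin{corollary}\label{cor-marg}
For these features and $k=2$, the conditions of Theorem~\ref{th-main} hold if and only if $\set{S}_i$ and $\set{S}_j$ are nested or disjoint for all coordinates $i,j$. For $k\geq3$, they hold if and only if $|\set{S}|=1$.
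\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app-marg}.
\end{IEEEproof}

\section{Loss-independent maximum entropy with fixed marginals}
The constant feature already fixes the marginal of the labels in $\Ut$. This section treats the sets that also fix the marginal of the instances, and then compares the results with earlier work.

\subsection{Fixed marginal of the instances}
Let $\up{p}_n$ be a distribution on $\set{X}$ with support $\set{X}_n$, such as the empirical marginal. Let $\Ut_x$ consist of the distributions in $\Ut$ with that marginal. Over these sets, log-entropy yields logistic regression and 0-1-entropy yields the maximum entropy machine, both without regularization \cite{FarTse16,MSP22}.

\begin{theorem}\label{th-fixed}
For any $k\geq2$, the following conditions are equivalent.
\begin{itemize}
\item[(a)] Every nonempty $\Ut_x$ contains a distribution that maximizes all entropies over it.
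\item[(b)] The entropies $H_{\log}$ and $H_\zo$ have a common maximizer over every nonempty $\Ut_x$.
\item[(c)] The distinct vectors in $\Psi(\set{X}_n)$ are affinely independent.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app-fixed}.
\end{IEEEproof}

Condition (c) says that the features have the same span as the indicators of a partition of $\set{X}_n$. Products and Hanner polytopes are thus specific to the sets that leave the marginal free.

\subsection{Relationship with existing results}
Degradation is the order on experiments studied by Blackwell \cite{Bla53}. It is a lattice for two labels but not for more \cite{BerRau14}. De Oliveira, Ishii, and Lin \cite{Oli21} used the binary lattice to aggregate information sources with unknown dependence, and showed that one source suffices for a binary decision. Their results cover Theorem~\ref{th-closed} for products of simplices, and our product step uses the same idea. The new parts are the Hanner polytopes, the link with performance bounds, and the proof that there are no other cases.

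The least favorable pairs of \cite{HubStr73} also provide one likelihood ratio that is minimax at every threshold. Condition (i) asks only for a common worst-case distribution. The MRCs can still differ outside its support, since the better factor in \eqref{rec} depends on $\B{\theta}$ and hence on the misclassification costs.

For centrally symmetric polytopes, Hanner \cite{Han56} related the condition on disjoint faces to an intersection property of three balls; see also \cite{Lim77}. Hansen and Lima \cite{HanLim81} classified the spaces with that property. We use their theorem for the symmetric case of Theorem~\ref{th-geom}, and prove that the general case reduces to it.

\section{Discussion}
The results identify the cost of guarantees that are exact for every distribution. With two labels, they are available only for features that admit a 0-1-MRC which selects one factor at each product. They are lost as soon as marginals overlap in a non-nested way, for instance along a path with four coordinates.

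The characterization concerns finite instance sets, mappings of the form \eqref{onehot}, and properties required for all feasible expectations. Other mappings may have these properties at particular expectations. We also do not determine when two smooth entropies always agree. For infinite instance sets that question has further solutions. When the expectations are positive semidefinite matrices, one pair of distributions minimizes all $f$-divergences with operator convex $f$ \cite{Mat13}, a family that does not cover the 0-1-entropy.

\section{Numerical examples}
We illustrate both sides of Theorem~\ref{th-main} with exact calculations.

First, let $\set{X}=\{\pm\V{e}_1,\pm\V{e}_2,\pm\V{e}_3\}$ and $\Psi(x)=(1,x)$, so that $\K$ is an octahedron. Take two equiprobable labels with conditional means $(\frac12,\frac14,0)$ and $(0,\frac14,\frac12)$. Then \eqref{leaf} becomes
\begin{equation*}
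16\,S_\K(\B{\theta})=|5\theta_1+\theta_2|+2|\theta_1+\theta_2|+|\theta_1+5\theta_2|
\end{equation*}
and every entropy is maximized by the following distribution.
\begin{center}\small
\begin{tabular}{ccccccc}\toprule
$x$&$\V{e}_1$&$-\V{e}_1$&$\V{e}_2$&$-\V{e}_2$&$\V{e}_3$&$-\V{e}_3$\\\midrule
$96\,\up{p}^\circ(x,1)$&25&1&12&0&5&5\\
$96\,\up{p}^\circ(x,2)$&5&5&12&0&25&1\\\bottomrule
\end{tabular}
\end{center}
The affine 0-1-MRC has error probability $1/4$ under every distribution in $\Ut$.

Second, let $\set{X}=\{0,1\}^3$ with features given by all pairs of coordinates. Under $\up{p}^*$, let $x$ be uniform and let the label be its majority bit, flipped with probability $\eta\in(0,\frac14)$. The distributions with the same expectations are
\begin{equation*}
\up{p}(x,y)=\up{p}^*(x,y)+s_y(-1)^{x_1+x_2+x_3},\quad|s_y|\leq\eta/8.
\end{equation*}
The majority rule is the unique Bayes rule for all of them, so it is the unique 0-1-MRC. Its risk is $\eta$, while its lower and upper bounds are $\eta/2$ and $3\eta/2$ even with exact expectations.

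\section{Conclusion}
The paper determines the one-hot feature mappings for which the maximum entropy distribution can be chosen independently of the loss, and shows that the same mappings are the ones that admit exact performance guarantees. Their feature polytopes are the simplices for three or more labels and the Hanner trees for two labels. For every other such mapping, Shannon entropy and 0-1-entropy select different distributions for some value of the expectations.

\appendices
\section{Proof of Theorem~\ref{th-main}}\label{app-main}
The proof uses Theorems~\ref{th-geom} and \ref{th-closed}, whose proofs do not depend on Theorem~\ref{th-main}. Clearly (i) implies (ii), and (iv) implies (iii).

\emph{Reduction to interior expectations.} Call $\B{\tau}$ interior if $\Ut$ contains a strictly positive distribution $\up{p}^+$. It suffices to prove (iv) for such $\B{\tau}$. Indeed, mixing with the uniform distribution shows that any feasible $\B{\tau}$ is a limit of interior ones. Their affine MRCs $\up{h}_j$ and 0-1-entropy maximizers $\up{p}_j$ satisfy $\ell_\zo(\up{h}_j,\up{p}_j)=H_\zo(\up{p}_j)$. Along a subsequence, they converge to an affine rule $\up{h}$ and to some $\up{p}\in\Ut$. The error probability of $\up{h}$ is constant on $\Ut$ and equals $H_\zo(\up{p})\leq H_\zo(\Ut)$, so $\up{h}$ is an MRC.

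\emph{(iii) implies (iv).} Let $\B{\tau}$ be interior and let $\up{h}$ be an MRC with zero gap. If $\sum_x\delta(x)\Psi(x)=\V{0}$, then adding a small multiple of $\delta$ to $\up{p}^+(\cdot,y)$ gives a distribution in $\Ut$. Hence $\sum_x\delta(x)\up{h}(y|x)=0$. Therefore each $\up{h}(y|\cdot)$ is a linear combination of the components of $\Psi$.

\emph{(ii) implies (iv).} Let $\B{\tau}$ be interior and let $\up{p}^\circ$ be a common maximizer. Each row of $\up{p}^\circ$ is zero or strictly positive. Otherwise, passing to $(1-s)\up{p}^\circ+s\up{p}^+$ would increase the log-entropy of some row by an amount of order $s\log(1/s)$, and decrease that of the others by at most $O(s)$.

By linear programming duality \cite[Th.~2, Cor.~4]{MSP22}, there are affine functions $f_y$ such that $\sum_y(f_y)_+\leq1$ on $\Psi(\set{X})$ and $\sum_yf_y(\B{\tau}_y)=1-H_\zo(\Ut)$. For each $x$,
\begin{align*}
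\sum_y\up{p}^\circ(x,y)f_y(\Psi(x))&\leq\sum_y\up{p}^\circ(x,y)f_y(\Psi(x))_+\\&\leq\max_y\up{p}^\circ(x,y).
\end{align*}
The first and last expressions both sum over $x$ to $1-H_\zo(\Ut)$, so equality holds for each $x$. On a strictly positive row, this forces $\sum_yf_y(\Psi(x))=1$.

The function $g=1-\sum_yf_y$ is thus nonnegative on $\Psi(\set{X})$ and satisfies $g(\B{\tau}_1)=0$. Computing $g(\B{\tau}_1)$ with $\up{p}^+$ shows that $g=0$. Then $\sum_y(f_y)_+\leq1=\sum_yf_y$, so every $f_y$ is nonnegative. These functions define an affine MRC.

\emph{(iv) implies (v).} Let $\set{F}_1,\ldots,\set{F}_r$ be pairwise disjoint nonempty faces, with $r\leq k$. Choose $r\B{\tau}_y$ in the relative interior of $\set{F}_y$ for $y\leq r$, and $\B{\tau}_y=\V{0}$ otherwise. Under every distribution in $\Ut$, label $y$ occurs only with $\Psi(x)\in\set{F}_y$, so $H_\zo(\Ut)=0$. An affine MRC therefore gives affine functions $f_y\geq0$ that sum to one and satisfy $f_y=1$ on $\set{F}_y$ for $y\leq r$.

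Taking $r=2$ shows that $\K$ is face-antipodal, and hence a Hanner tree by Theorem~\ref{th-geom}.

Now let $k\geq3$. A Hanner tree that is not a simplex has four distinct vertices with $\V{v}_1+\V{v}_4=\V{v}_2+\V{v}_3$. This follows by induction: such vertices exist in Hanner polytopes of dimension at least two and in nontrivial products, while a join of simplices is a simplex. Taking $\set{F}_y=\{\V{v}_y\}$ for $y=1,2,3$ would give $f_1(\V{v}_4)=-1$. Hence $\K$ is a simplex.

\emph{(v) implies (i).} For $k=2$, this is Theorem~\ref{th-closed}. If $\K$ is a simplex, let $\beta_i$ be its barycentric coordinates, and choose instances $x_i$ that are mapped to its vertices. Put $\up{p}^\circ(x_i,y)=\beta_i(\B{\tau}_y)$, and zero elsewhere. Then $\up{p}^\circ\in\Ut$. Moreover, $\up{p}^\circ(x_i,y)=\sum_x\beta_i(\Psi(x))\up{p}(x,y)$ for every $\up{p}\in\Ut$, so (i) follows from \eqref{dpi}.\hfill\IEEEQED

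\section{Proof of Theorem~\ref{th-geom}}\label{app-geom}
Let $\K$ be a Hanner tree with disjoint nonempty faces $\set{F}$ and $\set{G}$. Use its vertices as instances, and take $2\B{\tau}_1$ and $2\B{\tau}_2$ in the relative interiors of $\set{G}$ and $\set{F}$. The two labels have disjoint supports throughout $\Ut$, so $H_\zo(\Ut)=0$ and Theorem~\ref{th-closed} gives $S_\K(1,-1)=1$. A maximizer $f$ in \eqref{SK} equals $1$ on $\set{G}$ and $-1$ on $\set{F}$. The function $(1+f)/2$ shows that $\K$ is face-antipodal.

The converse uses two published results.
\begin{itemize}
\item If a finite graph with at least two nodes has no induced path on four nodes, then the graph or its complement is disconnected \cite{Sei74}.
\item Suppose that, in a nonzero finite-dimensional real normed space, any three pairwise intersecting closed balls have a common point. Then the unit ball is linearly isomorphic to a Hanner polytope \cite{HanLim81}.
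\end{itemize}

In the rest of this appendix, $\K$ is face-antipodal and has dimension at least one. A \emph{count} is an affine function on $\K$ whose values at the vertices are nonnegative integers. A \emph{test} is a count bounded by $1$. For each facet, its \emph{atom} is the nonnegative affine function that vanishes on the facet and has maximum $1$. Two counts \emph{overlap} if both are positive at some vertex.

\begin{lemma}\label{lem-atoms}
Every atom is a test, and every count is a sum of atoms. If $a$ is an atom and $f\leq a$ is a count, then $f=0$ or $f=a$.
\end{lemma}
\begin{IEEEproof}
An affine function that vanishes on a facet is a multiple of its atom $a$. Applying face-antipodality to the facet and a vertex $v$ outside it therefore gives $a(v)=1$. This proves the first and last claims.

The zero set of a nonzero count $f$ is a proper face, possibly empty, so it lies in a facet. If $a$ is the atom of that facet, then $f-a$ is a count. Repeating this step decomposes $f$.
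\end{IEEEproof}

In particular, the atoms in a decomposition of a test do not overlap.

\begin{lemma}\label{lem-sep}
For any disjoint faces $\set{F}$ and $\set{G}$, some test equals $0$ on $\set{F}$ and $1$ on $\set{G}$. Consequently, if $f$ and $g$ are counts with $f+g\geq1$, some test $h$ satisfies $h\leq f$ and $1-h\leq g$.
\end{lemma}
\begin{IEEEproof}
A constant works if one face is empty. Otherwise, enlarge the faces to a maximal disjoint pair, and take $h$ as given by face-antipodality. Suppose that $0<h(v)<1$ at a vertex $v$, and let $\set{F}'$ be the smallest face containing $\set{F}$ and $v$.

By Farkas' lemma, $h$ is a nonnegative combination of atoms that vanish on $\set{F}$. Each such atom either equals $1$ at $v$ or vanishes on $\set{F}'$. In both cases, its values on $\set{F}'$ are at most its value at $v$. So $h\leq h(v)<1$ on $\set{F}'$, and $\set{F}'$ is disjoint from $\set{G}$. This contradicts maximality.

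For the second claim, apply the first to the zero sets of $f$ and $g$.
\end{IEEEproof}

Let $\Gamma$ be the graph whose nodes are the atoms, with two atoms adjacent when they do \emph{not} overlap.

\begin{lemma}\label{lem-tri}
Let $1+a=b_1+\cdots+b_n$, where $a$ and the $b_i$ are atoms and $b_i\neq a$ for all $i$. Then, after reindexing, $b_1,b_2,b_3$ overlap pairwise and no other pair of summands overlaps. We call these three summands the \emph{triangle}. If a member $b_i$ of the triangle is not in the component of $\Gamma$ containing $a$, then $1-b_i$ is an atom.
\end{lemma}
\begin{IEEEproof}
Suppose that two overlapping pairs have disjoint sets of indices. Let $f$ be the sum of the first pair and $g$ the sum of the remaining summands. With $h$ from Lemma~\ref{lem-sep}, the counts $f-h$ and $g-(1-h)$ add up to $a$. By Lemma~\ref{lem-atoms}, one of them is zero. This is impossible, since $f$ and $g$ both take the value $2$. Hence any two overlapping pairs share an index.

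A vertex has $a=1$ exactly when two summands equal $1$ there, so overlapping pairs exist. If an index $i$ belonged to all of them, then $a\leq b_i$ and hence $a=b_i$. A nonempty family of pairwise intersecting pairs with no common element consists of the three pairs of a triple. This proves the first claim.

Now suppose that $b_1$ and $a$ lie in different components. A summand outside the triangle would be adjacent to both, so $n=3$. Rearranging gives
\begin{equation*}
1+b_2=a+(1-b_1)+(1-b_3).
\end{equation*}
Decompose $1-b_1$ and $1-b_3$ into atoms. None of them is $b_2$, because $b_2$ overlaps $b_1$ and $b_3$. The first claim therefore applies, and the new triangle must consist of $a$ and one atom from each of the two tests. Any further atom of $1-b_1$ would be adjacent to both $a$ and $b_1$. Thus $1-b_1$ is an atom.
\end{IEEEproof}

\begin{lemma}\label{lem-alt}
Let $a$ be an atom and let $g,h$ be overlapping tests with $r=1+a-g-h\geq0$. Suppose that neither $a\leq g$ nor $a\leq h$. Then Lemma~\ref{lem-tri} applies to any decompositions of $g$, $h$, and $r$ into atoms, and its triangle has one atom from each.
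\end{lemma}
\begin{IEEEproof}
By assumption, $a$ does not occur in $g$ or $h$. If it occurred in $r$, then $g+h\leq1$ and the tests would not overlap. So Lemma~\ref{lem-tri} applies. The triangle contains an atom of $g$ and an atom of $h$, since these tests overlap. It cannot contain two atoms of the same test.
\end{IEEEproof}

\begin{lemma}\label{lem-path}
The graph $\Gamma$ has no induced path on four nodes.
\end{lemma}
\begin{IEEEproof}
We first show that, if $a\neq c$ are overlapping atoms and a test $h$ agrees with $a$ on $\{c=1\}$, then $a\leq h$. The tests $c$ and $h$ overlap. The function $r=1+a-c-h$ is a count that vanishes on $\{c=1\}$, so no atom of $r$ overlaps $c$. Hence the conclusion of Lemma~\ref{lem-alt} fails for $g=c$. Since $a\leq c$ is false, we get $a\leq h$.

Now let $a,b,c,d$ be an induced path, in this order. The faces
\begin{equation*}
\set{F}=\{a=0,\ c+d=1\},\quad\set{G}=\{d=0,\ a+b=1\}
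\end{equation*}
are disjoint, because a common vertex would have $b=c=1$. Let $h$ be a test that is $0$ on $\set{F}$ and $1$ on $\set{G}$.

A vertex with $c=1$ has $b=d=0$, so it lies in $\set{F}$ if $a=0$ and in $\set{G}$ if $a=1$. Thus $h=a$ on $\{c=1\}$, which gives $a\leq h$. In the same way, $1-h=d$ on $\{b=1\}$, which gives $d\leq1-h$. So $a$ and $d$ are adjacent, a contradiction.
\end{IEEEproof}

The values of the atoms define an affine embedding of $\K$. We use them as coordinates from now on. Since $1$ is a sum of atoms, the image lies in a hyperplane that misses the origin.

\begin{lemma}\label{lem-prod}
If $\Gamma$ is disconnected and $1-b_0$ is not an atom for some atom $b_0$, then $\K$ is a nontrivial product.
\end{lemma}
\begin{IEEEproof}
Let $\Gamma_1$ be the component of $b_0$, and let $\Gamma_2$ consist of the remaining atoms. If $b$ and $1-b$ are both atoms, they form an entire component by Lemma~\ref{lem-atoms}. Hence $1-b$ is not an atom for any $b\in\Gamma_1$.

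We claim that, for $a\in\Gamma_2$, $b\in\Gamma_1$, and any face $\set{G}$,
\begin{equation}\label{drop}
\emptyset\neq\set{G}\cap\{b=0\}\subseteq\{a=1\}\ \Rightarrow\ \set{G}\subseteq\{a=1\}.
\end{equation}
By Lemma~\ref{lem-sep}, some test $h$ is $1$ on $\set{G}$ and $0$ on $\{a=b=0\}$. With $g=1-b$, the tests $g$ and $h$ overlap, and $g+h\leq1+a$. Every atom below $g$ is adjacent to $b$ and so lies in $\Gamma_1$. Therefore $a\leq g$ is false, and the last claim of Lemma~\ref{lem-tri} rules out a triangle containing an atom of $g$. Lemma~\ref{lem-alt} now gives $a\leq h$.

The count $h-a$ is at most $b$, so it is $0$ or $b$. It is not $b$, since $a$ and $b$ overlap. Hence $h=a$, which proves \eqref{drop}.

Take any vertices $u$ and $v$. Let $\set{A}_1$ be the atoms of $\Gamma_1$ that vanish at $u$, and $\set{A}_2$ the atoms of $\Gamma_2$ that vanish at $v$. Write $Z(\set{A})$ for the face on which all the atoms in $\set{A}$ vanish. Let $\set{B}\subseteq\set{A}_2$ be maximal with $Z(\set{A}_1\cup\set{B})\neq\emptyset$.

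If there is $a\in\set{A}_2\setminus\set{B}$, then $Z(\set{A}_1\cup\set{B})\subseteq\{a=1\}$. Removing the elements of $\set{A}_1$ one at a time by \eqref{drop} gives $Z(\set{B})\subseteq\{a=1\}$, which fails at $v$. So $\set{B}=\set{A}_2$, and $Z(\set{A}_1\cup\set{A}_2)$ contains a vertex $w$.

If $b\in\Gamma_1$ and $b(u)=1$, then $1-b$ is a sum of atoms in $\set{A}_1$, so $b(w)=1$. Thus $w$ agrees with $u$ on $\Gamma_1$. In the same way, it agrees with $v$ on $\Gamma_2$. The vertex set is therefore the product of its projections on $\Gamma_1$ and $\Gamma_2$, and neither projection is a single point.
\end{IEEEproof}

\begin{lemma}\label{lem-sym}
If $1-a$ is an atom for every atom $a$, then $\K$ is affinely isomorphic to a Hanner polytope.
\end{lemma}
\begin{IEEEproof}
Every nonconstant test $h$ is an atom. Indeed, $h\geq a$ for some atom $a$, and then $0\neq1-h\leq1-a$ gives $h=a$.

We first prove that $\K$ is centrally symmetric. Fix a vertex $u$. Call a list of atoms \emph{bad} if all of them equal $1$ at $u$ and their sum is at least $1$ on $\K$. Suppose that $b_1,\ldots,b_n$ is a shortest bad list.
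\begin{itemize}
\item The case $n=1$ is impossible, since an atom has a zero. If $n=2$, then $1-b_1\leq b_2$, so $b_2=1-b_1$. This fails at $u$.
\item If $n=3$, the tests $g=1-b_1$ and $h=1-b_2$ overlap by minimality. Both vanish at $u$, so Lemma~\ref{lem-alt} applies with $a=b_3$. But $r=b_1+b_2+b_3-1$ equals $2$ at $u$, so two of its atoms overlap. This contradicts that lemma.
\item If $n\geq4$, take a test with $h\leq b_1+b_2$ and $1-h\leq b_3+\cdots+b_n$. It is nonconstant by minimality. If $h(u)=0$, the list $b_1,b_2,1-h$ is bad. Otherwise, the list $h,b_3,\ldots,b_n$ is bad. Both lists are shorter.
\end{itemize}
So there is no bad list, and the atoms that equal $1$ at $u$ all vanish at some vertex $v$. Then $a(v)=1-a(u)$ for every atom. The reflection through $(u+v)/2$ exchanges each atom $a$ with $1-a$, and hence preserves $\K$.

We now regard $\K$ as the unit ball of a norm. The remaining argument is classical \cite{Han56,Lim77}, and we include it for completeness. Given points $x_1,x_2,x_3$, translate so that $x_3=0$. Choose $z$ of largest norm subject to $\|x_i\|=\|z\|+\|x_i-z\|$ for $i=1,2$, and put $d_i=\|x_i-z\|$ for $i=1,2,3$.

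We claim that $\|x_1-x_2\|=d_1+d_2$. This is clear if $d_1d_2=0$. Otherwise, consider the smallest faces containing $(x_1-z)/d_1$ and $(x_2-z)/d_2$. If they share a vertex $w$, then $\|x_i-z-\epsilon w\|=d_i-\epsilon$ for $i=1,2$ and small $\epsilon>0$. By the triangle inequality, $z+\epsilon w$ then satisfies the constraints and has norm $\|z\|+\epsilon$, which is impossible.

So the faces are disjoint, and some affine $f:\K\to[-1,1]$ equals $1$ on the first and $-1$ on the second. By symmetry, $f$ is linear. Hence $\|x_1-x_2\|\geq f(x_1-x_2)=d_1+d_2$, which proves the claim.

Thus $\|x_i-x_j\|=d_i+d_j$ for all $i\neq j$. If balls with centers $x_i$ and radii $\rho_i$ meet pairwise, then $d_i+d_j\leq\rho_i+\rho_j$. Either $z$ lies in all three balls, or $d_i>\rho_i$ for some $i$. In the latter case, moving $z$ toward $x_i$ by the distance $d_i-\rho_i$ gives a common point. The result follows from \cite{HanLim81}.
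\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th-geom}]
We use induction on the dimension. Points are Hanner trees, and faces of a face-antipodal polytope are face-antipodal. In positive dimension, Lemma~\ref{lem-path} and \cite{Sei74} show that $\Gamma$ or its complement is disconnected.

Suppose that the complement is disconnected. Then the atoms split into two nonempty groups with no overlap between the groups. Every vertex has all its nonzero coordinates in one group. The vertices thus split into two faces whose linear spans meet only at the origin, and $\K$ is the join of these faces.

Suppose that $\Gamma$ is disconnected. Lemmas~\ref{lem-prod} and \ref{lem-sym} show that $\K$ is a Hanner polytope or a nontrivial product. The factors of a nontrivial product are isomorphic to proper faces.

In all cases, the induction hypothesis shows that $\K$ is a Hanner tree.
\end{IEEEproof}

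\section{Proof of Theorem~\ref{th-closed}}\label{app-closed}
For a finite family $(\V{u}_i)$ in $\R^2$, let $S_{\V{u}}(\B{\theta})=\sum_i|\V{u}_i\T\B{\theta}|$. Every piecewise linear seminorm on $\R^2$ has this form, because every centrally symmetric polygon is a Minkowski sum of segments. We always discard zero vectors.

If $S_{\V{u}}(\B{\theta})=\B{\pi}\T\B{\theta}$ on $\R_+^2$, then $S_{\V{u}}(1,1)=S_{\V{u}}(1,0)+S_{\V{u}}(0,1)$. So no $\V{u}_i$ has components of opposite signs. After changing the signs of some vectors,
\begin{equation}\label{signs}
\V{u}_i\in\R_+^2\quad\text{and}\quad\sum_i\V{u}_i=\B{\pi}.
\end{equation}

The next lemma is a signed form of Blackwell's theorem for two hypotheses \cite{Bla53}.

\begin{lemma}\label{lem-planar}
If $S_{\V{u}}\leq S_{\V{w}}$, then $\V{u}_i=\sum_jM_{ij}\V{w}_j$ for a matrix with $\sum_i|M_{ij}|\leq1$ for all $j$. If both families also lie in $\R_+^2$ and have the same sum, then $M$ defines a degradation.
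\end{lemma}
\begin{IEEEproof}
The families $(\sum_jM_{ij}\V{w}_j)_i$ form a compact convex set. Its support function at $(\B{\theta}_i)$ is $\sum_jN(\V{w}_j)$, where $N(\V{w})=\max_i|\B{\theta}_i\T\V{w}|$. Write $N(\V{w})=\sum_l|\B{\omega}_l\T\V{w}|$. Then
\begin{align*}
\sum_i\B{\theta}_i\T\V{u}_i&\leq\sum_iN(\V{u}_i)=\sum_lS_{\V{u}}(\B{\omega}_l)\\&\leq\sum_lS_{\V{w}}(\B{\omega}_l)=\sum_jN(\V{w}_j)
\end{align*}
so $(\V{u}_i)$ belongs to that set. Under the additional assumptions, $\sum_j(1-\sum_iM_{ij})\V{w}_j=\V{0}$. Hence every column of $M$ sums to one and is nonnegative.
\end{IEEEproof}

A \emph{representation} of $\B{\tau}$ is a finite family $(\V{u}_i,\V{v}_i)\in\R_+^2\times\K$ with $\B{\tau}_y=\sum_iu_i^{(y)}\V{v}_i$. By \eqref{SK}, every representation has $S_{\V{u}}\geq S_\K$. We call it \emph{tight} if equality holds. Note that $S_\K(\B{\theta})=\B{\pi}\T\B{\theta}$ on $\R_+^2$.

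We show by induction that, for a Hanner tree, any $\B{\tau}_1,\B{\tau}_2$ in its cone have a tight representation. The construction also proves \eqref{rec} and \eqref{leaf}. For a point, the single vector $\B{\pi}$ works.

\emph{Joins.} An affine function on a join is an arbitrary pair of affine functions on its parts. Hence $S_\K=S_{\K'}+S_{\K''}$, and the union of two tight representations is tight.

\emph{Products.} Let $(\V{u}'_i,\V{v}'_i)$ and $(\V{u}''_i,\V{v}''_i)$ be tight for the factors. Write $\max\{S_{\K'},S_{\K''}\}=S_{\V{w}}$ with $(\V{w}_j)$ satisfying \eqref{signs}. Lemma~\ref{lem-planar} gives degradations $M'$ and $M''$ from $(\V{w}_j)$ to $(\V{u}'_i)$ and $(\V{u}''_i)$. Define the points
\begin{equation}\label{glue}
\V{v}_j=\Big(\sum_iM'_{ij}\V{v}'_i,\ \sum_iM''_{ij}\V{v}''_i\Big)
\end{equation}
of $\K'\times\K''$. The family $(\V{w}_j,\V{v}_j)$ represents $\B{\tau}$, because it represents both of its projections. Affine functions on a factor are affine on the product, so $S_{\V{w}}\leq S_\K$. The representation is therefore tight.

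\emph{Hanner polytopes.} Let $E$ be obtained from $\R$ by L1-sums and L$\infty$-sums. We claim that every linear map $A:\R^2\to E$ can be written as
\begin{equation*}
A\B{\theta}=\sum_i(\V{u}_i\T\B{\theta})\V{v}_i,\quad\|\V{v}_i\|\leq1,\quad S_{\V{u}}(\B{\theta})=\|A\B{\theta}\|.
\end{equation*}
This is clear for $\R$. For an L1-sum, take the union of the families for the two summands. For an L$\infty$-sum, write $\|A\B{\theta}\|=S_{\V{w}}(\B{\theta})$ and use \eqref{glue} with the signed matrices of Lemma~\ref{lem-planar}.

Now let $\K=\{1\}\times\set{B}$. Apply the claim to $A\B{\theta}=\theta_1\B{\tau}_1+\theta_2\B{\tau}_2$ in the space with unit ball $[-1,1]\times\set{B}$. Here $\|A\B{\theta}\|$ is the right side of \eqref{leaf}, and it equals $\B{\pi}\T\B{\theta}$ on $\R_+^2$. After changing the signs of some pairs $(\V{u}_i,\V{v}_i)$, we may assume \eqref{signs}.

The first coordinate gives $\sum_iv_i^{(1)}\V{u}_i=\B{\pi}$. Hence $v_i^{(1)}=1$ and $\V{v}_i\in\K$ for all $i$. Linear functionals of norm one are bounded by one on $\K$, so $\|A\B{\theta}\|\leq S_\K(\B{\theta})$. The representation is therefore tight.

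\emph{Entropies.} Let $\B{\tau}$ be feasible with tight representation $(\V{u}_i,\V{v}_i)$. Write $\V{v}_i=\sum_xW(x|i)\Psi(x)$ with $W(\cdot|i)\in\Delta(\set{X})$, and put $\up{p}^\circ(x,\cdot)=\sum_iW(x|i)\V{u}_i$. Then $\up{p}^\circ\in\Ut$.

Any $\up{p}\in\Ut$ gives the representation $(\up{p}(x,\cdot),\Psi(x))$. By Lemma~\ref{lem-planar}, $(\V{u}_i)$ is a degradation of $\up{p}$, and hence so is $\up{p}^\circ$. By \eqref{dpi},
\begin{equation*}
H_\ell(\up{p}^\circ)\geq\sum_iH_L(\V{u}_i)\geq H_\ell(\up{p})
\end{equation*}
for every $\up{p}\in\Ut$, including $\up{p}^\circ$. This proves \eqref{closed}. Finally, two families in $\R_+^2$ with the same function $S_{\V{u}}$ are degradations of each other, so they give the same sum in \eqref{closed}.\hfill\IEEEQED

\section{Proof of Corollary~\ref{cor-marg}}\label{app-marg}
Suppose that the families $\set{S}_i$ are pairwise nested or disjoint. We use induction on the number of coordinates involved. If $|\set{S}|=1$, then $\K$ is a simplex. Otherwise, if a coordinate $i$ belongs to every set, then $\K$ is the join of $|\set{X}_i|$ copies of the polytope for $\{S\setminus\{i\}:S\in\set{S}\}$. If there is no such coordinate, the maximal families $\set{S}_i$ split $\set{S}$ into at least two groups that use disjoint coordinates, and $\K$ is the product of their polytopes. So $\K$ is a Hanner tree.

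Conversely, let $\K$ be a Hanner tree, so that Appendix~\ref{app-geom} applies. Every $\Psi(x)$ is a vertex, because it is a 0-1 vector. We claim that each $\mathbb{I}\{x_S=z\}$ with $S\in\set{S}$ is an atom.

Let $f$ be a test below this indicator. Fix the coordinates outside $S$, and take the alternating sum of $f$ over a box $\prod_{l\in S}\{z_l,z_l'\}$ with $z_l'\neq z_l$. Up to sign, the result is the value of $f$ at $x_S=z$. It does not depend on the fixed coordinates, because the features of every other set miss a coordinate of $S$ and cancel. So $f$ is zero or the whole indicator, which proves the claim.

Suppose now that $R\in\set{S}_i\cap\set{S}_j$, $S\in\set{S}_i\setminus\set{S}_j$, and $T\in\set{S}_j\setminus\set{S}_i$. Name two values of each coordinate $0$ and $1$. The atoms
\begin{gather*}
\mathbb{I}\{x_S=\V{1}\},\quad\mathbb{I}\{x_i=0,\ x_{R\setminus\{i\}}=\V{1}\},\\
\mathbb{I}\{x_j=0,\ x_{R\setminus\{j\}}=\V{1}\},\quad\mathbb{I}\{x_T=\V{1}\}
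\end{gather*}
form an induced path in $\Gamma$, in this order. This contradicts Lemma~\ref{lem-path}.

Finally, if $|\set{S}|\geq2$, an alternating sum over all the coordinates involved cancels every feature. This gives an affine dependence among distinct vertices, so $\K$ is not a simplex.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th-fixed}}\label{app-fixed}
Let $\set{V}$ be the span of the components of $\Psi$ on $\set{X}_n$, and call the level sets of $\Psi$ cells. Condition (c) says that $\set{V}$ contains the indicator of every cell. Clearly (a) implies (b).

Under (c), the vector $\B{\tau}$ determines the conditional distribution of the label given each cell. Using that conditional distribution at every instance of the cell gives an element of $\Ut_x$ that is a degradation of all the others. So (a) follows from \eqref{dpi}.

Assume (b), and let $f\in\set{V}$ have no zeros. Define $\up{p}$ with marginal $\up{p}_n$ and
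\begin{equation*}
\up{p}(1|x)=1-\up{p}(2|x)=\frac{e^{f(x)}}{1+e^{f(x)}}.
\end{equation*}
Let $\B{\tau}=\mathbb{E}_{\up{p}}\{\Phi\}$. Every $\up{p}'\in\Ut_x$ uses only labels $1$ and $2$, and gives the same expectation to
\begin{equation*}
-\log\up{p}(y|x)=\log(1+e^{f(x)})-\mathbb{I}\{y=1\}f(x).
\end{equation*}
Hence $H_{\log}(\up{p})-H_{\log}(\up{p}')$ is the Kullback--Leibler divergence of $\up{p}'$ from $\up{p}$. So $\up{p}$ is the unique maximizer of $H_{\log}$, and by (b) it also maximizes $H_\zo$.

Let $\delta$ be a function on $\set{X}_n$ with $\sum_x\delta(x)\Psi(x)=\V{0}$. For small $|s|$, adding $s\delta$ to $\up{p}(\cdot,1)$ and subtracting it from $\up{p}(\cdot,2)$ gives an element of $\Ut_x$. This changes $H_\zo$ by $-s\sum_x\delta(x)\operatorname{sign}f(x)$, which must therefore vanish. Thus $\operatorname{sign}f\in\set{V}$.

Choose $g\in\set{V}$ with different values on different cells. Apply the previous conclusion to $f=g-c$ for each $c$ that is not a value of $g$. Differences of the resulting sign functions give the indicators of all the cells, which proves (c).\hfill\IEEEQED

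\end{document}
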